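# Phase Retrieval with Dictionary Learning Needs Almost No Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recovering a vector in $\mathbb C^N$ from magnitudes takes $2N$ measurements. We show that this factor of two disappears when the unknown is a dictionary. Signals with independent sparse codes over $P$ unknown atoms are observed by $M$ magnitude detectors behind one fixed mixing network. For $N\ge26$ and $P\ge3$, a generic dictionary is identifiable through a generic network if and only if $M\ge\max\{N+2,\,2NP/(2P-1)\}$. For complete and overcomplete dictionaries the threshold is therefore $N+2$, whatever the sparsity level and even if the code distribution is unknown. The proof rests on a uniqueness theorem for independent component analysis without phase. We also design a network with $N+1$ detectors from which incoherent dictionaries are learned to any accuracy in polynomial time, for any code density bounded away from one and any polynomially bounded noise level. No network with $N$ detectors allows this.

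## I. Introduction

Many sensors record the magnitude of a field and lose its phase. Reconstruction from such data, known as phase retrieval, arises in optical imaging, crystallography and array processing [1].

The loss of phase is usually compensated by oversampling. With generic measurement vectors, $4N-4$ magnitudes determine every signal in $\mathbb C^N$ [2], and $2N$ is the minimal number for almost every signal [3], [4]. Convex programming succeeds with a sufficiently large multiple of $N$ [5].

Sparsity in an unknown dictionary was introduced as a prior in DOLPHIn [6] and SC-PRIME [7]. Liu, Tillmann, Yang, Eldar and Pesavento [8] developed parallel algorithms for this problem and applied them to a random access network. There the dictionary consists of the users' channels and is itself the target. Their guarantees concern stationary points, and their experiments use $4N$ detectors and repeated random starts. They left open when recovery is unique and how an algorithm should be initialized.

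Existing theory addresses these questions by first retrieving each snapshot and then learning the dictionary, which takes at least $2N$ detectors. The reason is that uniqueness results for independent component analysis [9], [10] and provable learning algorithms [11]–[13] need linear observations. Low-rank phase retrieval [14] shares information between snapshots, but draws a new network for each one. Blind calibration [16] handles one unknown gain per sensor, whereas here every entry loses its own phase. The closest general result is due to Chen, Li, Li and Zhang [15]. They learn smoothed quadratic maps of a rotation-invariant input when the number of outputs is at least quadratic in the input dimension.

In this paper, we answer both questions of [8] for time-invariant spatial mixing. The main contributions are:

- We prove that the distribution of $|Hz|$ determines a generic unknown matrix $H$ up to its obvious symmetries. Twenty-six sensors suffice for any number $P\geq3$ of sources.
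- We find the exact number of detectors needed to identify a dictionary. For the dimensions simulated in [8], it is 66, compared with 128 for snapshot-wise retrieval.
- We give a spectral initialization and a Gauss–Newton refinement that provably learn the dictionary in polynomial time from $N+1$ noisy magnitudes per snapshot.

Section II introduces the model, and Section III states the uniqueness results. The network and algorithm are described in Section IV and analyzed in Section V. Section VI concludes the paper. The proofs are in the appendices.

## II. Notation and Problem Formulation

### A. Notation

The imaginary unit is $\mathrm j$. The symbols $\bar{(\cdot)}$, $(\cdot)^{\mathsf T}$, $(\cdot)^{\mathsf H}$ and $(\cdot)^\dagger$ denote conjugate, transpose, Hermitian transpose and pseudoinverse. Magnitudes are taken elementwise, and $\sigma_k(\cdot)$ is the $k$th largest singular value. The norm $\|\cdot\|$ is the Euclidean norm of the entries of an array or the coefficients of a polynomial. Complex spaces are treated as real ones when we differentiate. The columns of $D,U$ are $d_p,u_p$, and the rows of $A,G,H$ are $a_k,g_k,h_k$. Equality in distribution is written $\overset d=$.

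Throughout, $\Phi$ is a diagonal unitary matrix, and $\Pi$ is a permutation matrix times a diagonal unitary matrix. The *orbit* of $H$ is the set of all $\Phi H\Pi$. Its tangent space at $H$ is
$$\mathcal G(H)=\{\mathrm j(TH+HS): T,S\text{ real diagonal}\}.$$

### B. Problem Formulation

As in Case 1 of [8], we observe
$$Y=|ADZ|+\text{noise}.\tag{1}$$
The network $A\in\mathbb C^{M\times N}$ is known, and the dictionary $D\in\mathbb C^{N\times P}$ is unknown. The $I$ columns of $Z$ are independent copies of a code vector $z$.

We call $z$ *admissible* if its entries are i.i.d. and circularly symmetric, $\mathbb E\,\mathrm e^{c|z_1|}<\infty$ for some $c>0$, and the density $\theta=\Pr(z_1\ne0)$ lies in $(0,1)$. Users who independently transmit Gaussian symbols with probability $\theta$ are an example. Note that $\Pi z\overset d=\bar z\overset d=z$.

**Definition.** The dictionary $D$ is *identifiable* if $|AD'z'|\overset d=|ADz|$, with $D'\in\mathbb C^{N\times P}$ and $z'$ admissible, implies that $D'$ equals $D$ up to permutation and scaling of columns.

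For the algorithm only, we fix $\gamma\in(0,1/3)$ and make the following assumptions.

**(A1)** $N\le P\le N^{1/\gamma}$, $\ \frac12\le\|d_p\|\le2$, $\ |d_p^{\mathsf H}d_q|\le N^{-\gamma}$ for $p\ne q$, and $\sigma_N(D)\ge N^{-1/\gamma}$.

**(A2)** The code is admissible with known distribution. Its nonzero entries follow a fixed symbol law, and $1/P\le\theta\le1-\gamma$.

**(A3)** The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma\ge0$, independent of $A$ and $Z$. Negative entries of $Y$ are retained.

Orthonormal bases satisfy (A1), and so do normalized Gaussian dictionaries with high probability. We write $a\lesssim b$ if $a\le N^Cb$ for large $N$, where $C$ depends only on $\gamma$ and the symbol law.

## III. Uniqueness of Recovery

### A. Unknown Mixing Matrix

We first ignore the network and treat $H=AD$ as entirely unknown.

**Theorem 1.** *Let $M\ge26$, $P\ge3$, and let $z$ be admissible. The following holds for every $H\in\mathbb C^{M\times P}$ whose first 26 rows avoid a certain Lebesgue null set. If $H'\in\mathbb C^{M\times P}$ and an admissible $z'$ satisfy $|H'z'|\overset d=|Hz|$, then, for some $c>0$, $\Phi$ and $\Pi$,*
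$$cz'\overset d=z\qquad\text{and}\qquad H'\in\{c\,\Phi H\Pi,\ c\,\Phi\bar H\Pi\}.$$

*Proof:* See Appendix B.

### B. Minimal Number of Detectors

The known network is thus needed only to remove the row phases and the conjugation.

**Theorem 2.** *Let $N\ge26$, $P\ge3$, let $z$ be admissible, and set*
$$M^\star=\max\Big\{N+2,\ \Big\lceil\frac{2NP}{2P-1}\Big\rceil\Big\}.\tag{2}$$
*If $M\ge M^\star$, then $D$ is identifiable for almost every $(A,D)$. If $M<M^\star$, then $D$ fails to be identifiable for almost every $(A,D)$.*

*Proof:* See Appendix C.

We have $M^\star=N+2$ as soon as $4P\ge N+2$. At this sampling rate, a typical snapshot is compatible with an $(N-3)$-dimensional family of signals modulo phase. Formally setting $P=1$ in (2) returns the classical value $2N$.

Once $D$ is known, any fixed code with $L\le N/2$ nonzeros is determined up to phase among $L$-sparse vectors, for almost every $(A,D)$. Indeed, the competing signals form, modulo phase, a semialgebraic set of dimension at most $2L-1<M$. Each imposes a nontrivial real equation on every row of $A$. Hence $Dz$ is determined up to phase, and a generic $D$ is injective on $L$-sparse vectors.

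For $M\le N$, no design of the network helps. If $A$ has a kernel, a kernel vector can be added to an atom. Otherwise, $A^{-1}\Phi AD$ produces the same data as $D$ for every $\Phi$. Almost every dictionary then belongs to a continuum of inequivalent solutions.

### C. Reference Block

Both the uniqueness proof and the algorithm use one special configuration. Let $B$ be the matrix with $r$ columns and $R=(2r-1)^2$ rows
$$e_k,\qquad e_k+\omega e_l\ \ (k<l,\ \omega\in\Omega),\qquad e_1+e_k+e_l\ \ (1<k<l),$$
where the standard basis vectors $e_k$ are listed first and $\Omega=\{\pm1,\pm\mathrm j,2,2\mathrm j,1+\mathrm j\}$. The intensities $|Bx|^2$ determine $xx^{\mathsf H}$ linearly by polarization, a familiar device in phase retrieval [17]. The redundant rows serve to detect deviations of a mixing matrix from the form $BU$.

For $H\in\mathbb C^{R\times P}$, $y=|Hz|^2$ and Hermitian $Q$, define
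$$\Psi(H)=\big(\mathbb E\,y^\alpha\big)_{|\alpha|\le n+1},\qquad\mathcal L_H(Q)=\big(\mathbb E[z^{\mathsf H}Qz\;y^\alpha]\big)_{|\alpha|\le n},$$
where $\alpha$ is a multi-index. Both maps are polynomial in $H,\bar H$, and $\Psi$ is constant on orbits. We consider two settings for $U\in\mathbb C^{r\times P}$.

**(S1)** $r=3\le P$, any three columns of $U$ are independent, and $z$ is admissible. In this setting, $\lesssim$ hides a constant depending on $U$ and the code law.

**(S2)** (A2) holds, $r\le N\le P\le N^{1/\gamma}$, $\frac13\le\|u_p\|\le3$ and $\sigma_r(U)\ge N^{-2-1/\gamma}$. Normalized inner products of distinct columns have magnitude at most $\mu=N^{-\gamma/3}$.

**Lemma 3.** *In either setting there is an order $n$ such that, for all Hermitian $Q$ and all $\Delta\in\mathbb C^{R\times P}$,*
$$\text{(a)}\ \ \|Q\|\lesssim\|\mathcal L_{BU}(Q)\|,\qquad\text{(b)}\ \ \operatorname{dist}\big(\Delta,\mathcal G(BU)\big)\lesssim\|\Psi'(BU)\Delta\|.$$
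*In (S2), $n$ depends only on $\gamma$ and the symbol law.*

*Proof:* See Appendix A.

By (a), a known reference block reveals every other row up to phase. By (b), the moments control all perturbations of the block, including those that raise its rank. Its $R$ detectors can therefore measure $R$ independent directions, so none of them is wasted.

## IV. Proposed Algorithm for $N+1$ Detectors

### A. Mixing Network

Let $r=\lceil N^\gamma\rceil$ and $\delta>0$. Draw $G\in\mathbb C^{(N+1)\times N}$ with i.i.d. $\mathcal{CN}(0,1/r)$ entries, and let $G_r$ be its first $r$ rows. With $b_k$ the $k$th row of $B$, set
$$a_k=\begin{cases}g_k,&k\le r,\\ b_kG_r+\delta g_k,&r<k\le R,\\ g_k,&k>R.\end{cases}\tag{3}$$
This is a Gaussian network with $O(N^{2\gamma})$ modified rows. In its *holographic variant*, we instead take $a_k=g_1+\delta g_k$ for $k>R$.

Write $U=G_rD$, and let $H_\star$ be the first $R$ rows of $AD$. Thus $H_\star$ is a perturbation of $BU$ proportional to $\delta$.

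### B. Moment Estimation

For a standard normal $w$, the Hermite polynomials satisfy $\mathbb E[\sigma^k\mathrm{He}_k(a/\sigma+w)]=a^k$. Averaging $\prod_k\sigma^{2\alpha_k}\mathrm{He}_{2\alpha_k}(Y_{k,i}/\sigma)$ over the snapshots therefore gives unbiased estimates of the noiseless intensity moments. For $\sigma=0$, plain powers are used. We obtain estimates $\widehat\psi$ of $\Psi(H_\star)$ and $\widehat\ell_k$ of $\mathcal L_{H_\star}(h_k^{\mathsf H}h_k)$, where $h_k=a_kD$ and $k>R$.

### C. Spectral Initialization

Let $\kappa_m$ be the joint cumulant of $m$ copies each of $z_1$ and $\bar z_1$. We use the bounded order $m$ selected in (9) below. The corresponding cumulant tensor of $Uz$ is
$$\mathcal K=\kappa_m\sum_pw_p^{\otimes m},\qquad w_p=u_pu_p^{\mathsf H}.\tag{4}$$
By polarization and circular symmetry, $\mathcal K$ is a polynomial in $\Psi(BU)$. We evaluate this polynomial at $\widehat\psi$ and decompose the result by classical simultaneous diagonalization [19], [11], [12], as follows.

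Regard $w_p$ as a real vector, and put $l=\lfloor(m-1)/2\rfloor$ and $v_p=\|u_p\|^{m-2l}w_p^{\otimes l}$. Take traces in the last $m-2l$ factors of $\mathcal K/\kappa_m$. Repeat this with one trace replaced by a standard Gaussian linear functional $g$. The results are
$$S_0=\sum_pv_pv_p^{\mathsf T},\qquad S_1=\sum_p\tau_pv_pv_p^{\mathsf T},\qquad\tau_p=g(w_p)/\|w_p\|.$$
On the leading $P$-dimensional eigenspace of $S_0$, the vectors $S_0^{-1/2}v_p$ are orthonormal eigenvectors of $S_0^{-1/2}S_1S_0^{-1/2}$. This yields $\pm v_p$. Partial traces and the identity $\|v_p\|=\|u_p\|^m$ then give $u_p$ up to phase. Calling the estimate $\widehat U$, we set $H^{(0)}=B\widehat U$.

### D. Refinement and Phase Calibration

The initialization has a bias of order $\delta$, which inversion of $A$ would amplify by $1/\delta$. We remove it by the Gauss–Newton iteration
$$H^{(t+1)}=H^{(t)}+\underset{\Delta\perp\mathcal G(H^{(t)})}{\arg\min}\ \big\|\widehat\psi-\Psi(H^{(t)})-\Psi'(H^{(t)})\Delta\big\|.\tag{5}$$
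The remaining rows follow by linear regression. The single linear dependence among the rows of $A$ then fixes their phases.

**Algorithm 1** (input: $Y$, $A$, code law, $\sigma$, tolerance $\varepsilon$)

1. Compute $\widehat\psi$, the vectors $\widehat\ell_k$, and $H^{(0)}$.
2. Run $O(\log(N/\varepsilon))$ iterations of (5), with result $\widehat H_\star$.
3. For each $k>R$, let $\widehat h_k^{\mathsf H}\widehat h_k$ be the best positive semidefinite approximation of rank at most one to $\mathcal L_{\widehat H_\star}^\dagger\widehat\ell_k$. Stack all rows into $\widehat H$.
4. Find unit vectors $v$ with $v^{\mathsf T}A=0$ and $\widehat v$ minimizing $\|\widehat v^{\mathsf T}\widehat H\|$.
5. Return $\widehat D=A^\dagger\operatorname{diag}\big(\mathrm e^{\mathrm j\arg(\widehat v_k/v_k)}\big)\widehat H$.

## V. Convergence and Complexity

### A. Recovery of the Dictionary

**Theorem 4.** *There are constants $C_1,C_2$, depending only on $\gamma$ and the symbol law, with the following property. Assume (A1)–(A3), and use either variant of (3) with $\delta=N^{-C_1}$. For every $\varepsilon\in(0,1)$, given*
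$$I\ge\big(N(1+\sigma)\big)^{C_2}\varepsilon^{-2}$$
*snapshots, Algorithm 1 returns $\widehat D$ with $\min_\Pi\|\widehat D-D\Pi\|\le\varepsilon$ with probability $1-o(1)$ as $N\to\infty$. The number of arithmetic operations is polynomial in $N$ and $I$.*

*Proof:* See Appendix D.

The probability is over the network, the data and the algorithm, and the bound is uniform in $D$ and $\theta$. The network does not depend on $\varepsilon$ or $\sigma$. Although $\delta$ is small, the noise may be stronger than the signal.

By Section III-B, $N+1$ detectors cannot be reduced to $N$. Theorem 4 is also consistent with Theorem 2. The obstruction at $M=N+1$ is a conjugate twin of $D$, which depends on $A$ and need not satisfy (A1).

### B. Recovery of the Codes

**Corollary 5.** *Use the holographic variant in Theorem 4. Suppose that $D$ has restricted isometry constant at most $0.05$ of order $8L$, where $L\log(\mathrm eP/L)\le cN$ for a small absolute constant $c$. Then any fixed $L$-sparse code $z$ can be recovered in polynomial time from $\widehat D$ and its noiseless snapshot $|ADz|$. With probability $1-o(1)$, the error is $\lesssim\varepsilon\|z\|$ up to $\Pi$ and a global phase.*

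*Proof:* See Appendix E.

For $P=O(N)$, this allows a number of active users proportional to $N$.

## VI. Conclusion

We determined how many magnitude detectors a fixed network needs in order to identify a dictionary. For complete and overcomplete dictionaries, losing all phases costs exactly two additional detectors with a generic network. With a designed network and an incoherent dictionary, it costs one, and recovery takes polynomial time.

Several limitations remain. The exponents in Theorem 4 are large, so the algorithm establishes tractability and is not yet a practical receiver. We have not proved efficient recovery at $M^\star$ for an unmodified Gaussian network. The constant 26 comes from the size of the reference block and is probably not minimal. Temporal mixing is not treated.

## Appendix A: Proof of Lemma 3

Put $H_0=BU$, $x=Uz$, and $y_b=|bx|^2$ for each row $b$ of $B$.

**Generating functions.** Let $\varphi(s,t)=\mathbb E\,\mathrm e^{sz_1+t\bar z_1}$. By circular symmetry, near the origin,
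$$F:=\frac{\partial_s\varphi}{\varphi}=\sum_{m\ge1}\frac{\kappa_ms^{m-1}t^m}{(m-1)!\,m!},\qquad F_0:=\frac{\partial_s\partial_t\varphi}{\varphi}=\sum_{m\ge0}\frac{\lambda_m(st)^m}{(m!)^2}.\tag{6}$$

Both series have infinitely many nonzero terms. To see this, note that the characteristic function $\varphi(\mathrm jw,\mathrm j\bar w)$ is real analytic and nonconstant. It does not vanish at infinity, because $z_1$ has an atom.

If $F$ were a polynomial, this bounded function would be the exponential of a nonconstant polynomial in $|w|^2$, and would vanish at infinity. If $F_0$ were a nonconstant polynomial, boundedness of $\partial_s\partial_t\varphi$ at $(\mathrm jw,\mathrm j\bar w)$ would give the same contradiction. If $F_0$ were constant, uniqueness of Fourier transforms would make $|z_1|$ constant, contradicting $0<\theta<1$.

**Proof of (a).** Write $z^{\mathsf H}Qz=\sum c_{pq}z_p\bar z_q$, and for $\xi,\chi\in\mathbb C^r$ near zero define
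$$W(\xi,\chi)=\frac{\mathbb E[z^{\mathsf H}Qz\ \mathrm e^{\xi^{\mathsf T}x+\chi^{\mathsf T}\bar x}]}{\mathbb E\,\mathrm e^{\xi^{\mathsf T}x+\chi^{\mathsf T}\bar x}}.\tag{7}$$
With $s_p=\xi^{\mathsf T}u_p$ and $t_p=\chi^{\mathsf T}\bar u_p$, independence gives
$$W=\sum_{p\ne q}c_{pq}F(s_p,t_p)F(t_q,s_q)+\sum_pc_{pp}F_0(s_p,t_p).\tag{8}$$

The moment $\mathbb E[z^{\mathsf H}Qz\,x^\alpha\bar x^\beta]$ vanishes unless $|\alpha|=|\beta|$. In that case $x^\alpha\bar x^\beta$ is a polynomial of degree $|\alpha|$ in $y$. Hence every derivative of $W$ at zero of order at most $2n$, along bounded directions, is $\lesssim\eta:=\|\mathcal L_{H_0}(Q)\|$.

*Setting (S1).* The kernels of $\mathcal L_{H_0}$ decrease with $n$ and eventually stabilize. It therefore suffices to show that $W\equiv0$ implies $Q=0$.

Fix a pair $\{p,q\}$. For every other pair $\{k,l\}$, differentiate in $\xi$ along a nonzero $v$ with $v^{\mathsf T}u_k=v^{\mathsf T}u_l=0$. This removes all terms of (8) except those of $c_{pq}$ and $c_{qp}$. Since any three columns are independent, the derivatives act on these two terms as a nonzero homogeneous polynomial in $\partial_{s_p},\partial_{s_q}$.

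In those terms, the coefficient of $t_p^mt_q^{m-1}$ is a nonzero multiple of $c_{pq}\kappa_m^2s_p^{m-1}s_q^m$ plus a multiple of $s_p^{m+1}s_q^{m-2}$. For large $m$, the part of the operator with the highest power of $\partial_{s_p}$ sends the first monomial to a term that cannot cancel. Choosing $\kappa_m\ne0$ gives $c_{pq}=0$.

Only diagonal terms now remain. Removing all but the $p$th in the same manner gives $c_{pp}\partial_s^{P-1}F_0=0$, so $c_{pp}=0$.

*Setting (S2).* Let $m_0=\lceil30/\gamma^2\rceil$, so that $\mu^{m_0}\le P^{-10}$. The quotients $\kappa_m/\theta$ and $\lambda_m/\theta$ are polynomials in $\theta$. Their values at zero are positive moments of the symbol law. For each $\theta\in(0,1)$, infinitely many of each are nonzero. By compactness of $[0,1-\gamma]$, there are constants $m_1$ and $c_0>0$ such that every permitted $\theta$ admits
$$m,m'\in[m_0+2,m_1]\quad\text{with}\quad|\kappa_m|,\ |\lambda_{m'}|\ge c_0\theta.\tag{9}$$
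Take $n=2m_1$, and let $c=\max|c_{kl}|$.

For $p\ne q$, choose $v_p,v_q\in\operatorname{span}(\bar u_p,\bar u_q)$ dual to $u_p,u_q$ under the pairing $v^{\mathsf T}u$. These vectors are bounded, and their pairings with all other columns are $O(\mu)$. Let $\partial_p$ differentiate in $\xi$ along $v_p$, and $\bar\partial_p$ in $\chi$ along $\bar v_p$.

Apply $\partial_p^{m-1}\bar\partial_p^m\partial_q^m\bar\partial_q^{m-1}$ to (8) at zero. The $(p,q)$ term gives $\kappa_m^2c_{pq}$, and the $(q,p)$ term gives zero. Every other term omits $p$ or $q$, so $2m-1$ of the derivatives each contribute a factor $O(\mu)$. Therefore
$$|c_{pq}|\le N^C\eta+O(\theta^{-2}P^2\mu^{2m-1})\,c\le N^C\eta+O(P^{-6})\,c.$$
Similarly, applying $\partial_p^{m'}\bar\partial_p^{m'}$ gives
$$|c_{pp}|\le N^C\eta+O(\theta^{-1})\Big(P^2\max_{k\ne l}|c_{kl}|+P\mu^{2m'}c\Big)\le N^{C'}\eta+O(P^{-3})\,c.$$
Thus $c\lesssim\eta$, which proves (a).

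**Proof of (b).** Now let $\eta=\|\Psi'(H_0)\Delta\|$, and let dots denote derivatives along $\Delta$. The Hermitian form $\dot y_b=2\Re(\overline{bx}\,\Delta_bz)$ vanishes on the hyperplane $bx=0$.

*Step 1: Linear relations.* Put $\rho_{kl}=y_{e_k+e_l}-y_{e_k}-y_{e_l}$ and $\rho'_{kl}=y_{e_k+\mathrm je_l}-y_{e_k}-y_{e_l}$. At every matrix of the form $BU$,
$$\begin{aligned}y_{e_k+\omega e_l}&=y_{e_k}+|\omega|^2y_{e_l}+\Re(\omega)\rho_{kl}+\Im(\omega)\rho'_{kl},\\ y_{e_1+e_k+e_l}&=y_{e_1}+y_{e_k}+y_{e_l}+\rho_{1k}+\rho_{1l}+\rho_{kl}.\end{aligned}\tag{10}$$
Write any of these identities as $\sum\beta_by_b=0$. The derivative of $\mathbb E[(\sum\beta_by_b)y^\alpha]$ at $H_0$ is $\mathbb E[(\sum\beta_b\dot y_b)y^\alpha]$, and it is $\lesssim\eta$ for $|\alpha|\le n$. By (a), the forms $\dot y_b$ satisfy (10) up to residuals of norm $\lesssim\eta$.

Subtracting a matrix $B\dot U$ from $\Delta$ leaves these residuals unchanged. We use this freedom to arrange $\Delta_{e_k}=0$ for all $k$. We also take $x_1,\dots,x_r$ as the first coordinates on $\mathbb C^P$, by a change of basis with condition number $\lesssim1$.

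*Step 2: Pairs.* Fix $k<l$ and let $\Gamma=\dot\rho_{kl}-\mathrm j\dot\rho'_{kl}$. Suppose first that the residuals vanish. Then $\dot y_{e_k+\omega e_l}=\Re(\omega\Gamma)$ for $\omega\in\Omega$.

Fix all coordinates except $x_k$, and let $f(\omega)$ be the value of $\Re(\omega\Gamma)$ at $x_k=-\omega x_l$. This is a polynomial of degree at most three in $\Re\omega,\Im\omega$, whose cubic part is divisible by $|\omega|^2$. It vanishes on $\Omega\cup\{0\}$, which contains four points of each coordinate axis. Hence it is divisible by $\Re\omega\,\Im\omega$, and its cubic part must vanish. Since $f(1+\mathrm j)=0$, we get $f\equiv0$.

Taking $\omega=-x_k/x_l$ yields the polynomial identity
$$x_k\bar x_l\Gamma+\bar x_kx_l\bar\Gamma=0.$$
So $\bar x_kx_l$ divides $\Gamma$, and $\Gamma=2\mathrm j\,\vartheta_{kl}\bar x_kx_l$ for some real $\vartheta_{kl}$.

This implication is uniformly stable. After a unitary change of the coordinates other than $x_k,x_l$, the seven rows of $\Delta$ involved depend on at most nine coordinates. The implication is then an inclusion between the kernels of two fixed linear maps. Consequently, in the presence of residuals,
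$$\|\Gamma-2\mathrm j\,\vartheta_{kl}\bar x_kx_l\|\lesssim\eta\quad\text{for some real }\vartheta_{kl}.$$

*Step 3: Triples.* Evaluate the differentiated second identity of (10) at $(x_1,x_k,x_l)=(1,\mathrm j,-1-\mathrm j)$, with all other coordinates zero. Its left side vanishes, so $|\vartheta_{1k}-\vartheta_{1l}+\vartheta_{kl}|\lesssim\eta$.

Thus, up to errors $\lesssim\eta$, all the forms $\dot y_b$ are those produced by $\dot U=\mathrm j\operatorname{diag}(0,\vartheta_{12},\dots,\vartheta_{1r})U$. For row vectors $h,\dot h$ we have
$$\|h^{\mathsf H}\dot h+\dot h^{\mathsf H}h\|\ge\|h\|\operatorname{dist}(\dot h,\mathrm j\mathbb Rh).\tag{11}$$
It follows that the original $\Delta$ satisfies
$$\|\Delta-B\dot U-\mathrm jTH_0\|\lesssim\eta\tag{12}$$
for some $\dot U$ and some real diagonal $T$.

*Step 4: Atoms.* By (12), $\|\Psi'(H_0)B\dot U\|\lesssim\eta$. Hence the derivative of the tensor (4) along $\dot U$ is $\lesssim\eta$, provided $m\le n$.

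Split $\dot u_p$ into components parallel and orthogonal to $u_p$. The derivative $E_p$ of $w_p^{\otimes m}$ becomes an orthogonal sum of at most $2m+1$ product tensors. Each has at least $2m-1$ factors equal to $u_p$ or $\bar u_p$. Therefore
$$|\langle E_p,E_q\rangle|\le(2m+1)\mu^{2m-2}\|E_p\|\|E_q\|,\qquad p\ne q,$$
where, in (S1), $\mu<1$ denotes the largest normalized inner product.

In (S2), the order in (9) satisfies $P(2m+1)\mu^{2m-2}\le\frac12$. In (S1), choose such an $m$ with $\kappa_m\ne0$ and enlarge $n$. Then
$$\Big\|\sum_pE_p\Big\|^2\ge\tfrac12\sum_p\|E_p\|^2,\qquad\|E_p\|\ge\|w_p\|^{m-1}\|\dot w_p\|.$$
So $\|\dot w_p\|\lesssim\eta$, and (11) gives $\operatorname{dist}(\dot u_p,\mathrm j\mathbb Ru_p)\lesssim\eta$. Together with (12), this proves (b). ∎

## Appendix B: Proof of Theorem 1

We show that two solutions are related by a linear map that preserves rank one. Related strategies appear in generic global rigidity [18] and in [15].

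Let $\mathbb K$ be the countable field generated by the numbers $\mathbb E|z_1|^{2m}$. Outside a null set, the real and imaginary parts of the first 26 rows of $H$ are algebraically independent over $\mathbb K$. We assume this.

*Step 1: The code law.* The distribution of $|h_kz|$ determines that of the circular variable $h_kz$. Comparing cumulants gives
$$\kappa_m\sum_p|h_{kp}|^{2m}=\kappa'_m\sum_p|h'_{kp}|^{2m}.\tag{13}$$
Cross-multiply the equations for $k=1,2$, for the infinitely many $m$ with $\kappa_m\ne0$. Infinitely many power sums determine a finite multiset of positive numbers, by successive comparison of the largest terms. We obtain the equality of sumsets
$$\mathcal S_1+\mathcal S_2'=\mathcal S_2+\mathcal S_1'.$$
Here $\mathcal S_k=\{\log|h_{kp}|\}_p$, and $\mathcal S'_k$ is defined likewise from the nonzero entries of $h_k'$.

The $2P$ elements of $\mathcal S_1\cup\mathcal S_2$ are linearly independent over $\mathbb Q$. Choose a $\mathbb Q$-linear functional that equals one at a single element of $\mathcal S_2$ and zero at the other $2P-1$ elements. Comparing its maximizers on the two sumsets shows that $\mathcal S_1'$ contains a translate of $\mathcal S_1$.

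Since $h_1'$ has only $P$ entries, $|h_1'|$ is a permutation of $c|h_1|$ for some $c>0$. By (13), $\kappa_m=c^{2m}\kappa'_m$ for all $m$, so $cz'\overset d=z$. After rescaling, we may assume $z'=z$.

*Step 2: The first 25 rows.* Denote these by $H_1$ and $H_1'$, and let $d=50P-(25+P-1)$. Apply Lemma 3 in (S1). Since $\dim\mathcal G\le25+P-1$, there is a point at which $\Psi'$ has rank at least $d$ and $\mathcal L$ is injective. Hence $\mathcal L_{H_1}$ is injective. By the Jacobian criterion, $\mathbb K(\Psi(H_1))$ has transcendence degree at least $d$ over $\mathbb K$.

Change the row and column phases of $H'$ so that the first row and first column of $H_1'$ are real. Then $H_1'$ is described by $d$ real coordinates. The field they generate over $\mathbb K$ contains the entries of $\Psi(H_1')=\Psi(H_1)$. These coordinates are therefore algebraically independent over $\mathbb K$, and algebraic over $\mathbb K(\Psi(H_1))$.

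Injectivity of $\mathcal L$ is invariant along orbits, so it holds at some matrix normalized in this way. By algebraic independence, $\mathcal L_{H_1'}$ is injective too.

Let $\mathbb F$ be the field of real numbers algebraic over $\mathbb K(\Re H_1,\Im H_1)$. Both $H_1$ and $H_1'$ are defined over $\mathbb F$, whereas the coordinates of $h_{26}$ are algebraically independent over it. Thus:

$(\ast)$ A polynomial identity over $\mathbb F$ in the real coordinates of a row $h$ that holds at $h_{26}$ holds for all $h\in\mathbb C^{1\times P}$.

*Step 3: A rank-one preserver.* The map $\Lambda=\mathcal L_{H_1'}^\dagger\mathcal L_{H_1}$ on Hermitian matrices is defined over $\mathbb F$. Equality of moments gives, for every $k\ge26$,
$$\mathcal L_{H_1}(h_k^{\mathsf H}h_k)=\mathcal L_{H_1'}(h_k'^{\mathsf H}h_k'),\qquad\Lambda(h_k^{\mathsf H}h_k)=h_k'^{\mathsf H}h_k'.\tag{14}$$
By $(\ast)$, the identity $\mathcal L_{H_1'}\Lambda=\mathcal L_{H_1}$ holds on all matrices $h^{\mathsf H}h$. These span the Hermitian matrices, so $\Lambda$ is invertible. Applying $(\ast)$ to the $2\times2$ minors shows that $\Lambda(h^{\mathsf H}h)$ has rank one for all $h\ne0$. By connectedness, it is positive semidefinite.

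Thus $\Lambda$ induces a continuous injection of complex projective space into itself, which is onto by invariance of domain. So $\Lambda$ maps the positive semidefinite cone onto itself. By Schneider's theorem [20], every linear map with this property has the form $Q\mapsto S^{\mathsf H}QS$ or $Q\mapsto S^{\mathsf H}\bar QS$ with $S$ invertible. After replacing $H'$ by $\bar H'$ if necessary, we have the first form.

*Step 4: Conclusion.* Since $|hSz|^2=z^{\mathsf H}\Lambda(h^{\mathsf H}h)z$, the joint moments of
$$\big(|H_1z|^2,\ |hz|^2\big)\qquad\text{and}\qquad\big(|H_1'z|^2,\ |hSz|^2\big)$$
are polynomials in the coordinates of $h$ over $\mathbb F$. By $(\ast)$, they agree for every $h$.

In particular, $hz$ and $hSz$ have equal cumulants. Their variances show that $S$ is unitary. A nonzero $\kappa_m$ with $m\ge2$ shows that $S$ preserves the $\ell_{2m}$-norm. Each row of $S$ therefore has one nonzero entry, and $S=\Pi$. By (14), $h_k'$ is a phase multiple of $h_k\Pi$ for $k\ge26$.

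For $k\le25$, take $h=h_k$ to obtain
$$\mathbb E\big(|h_k'z|^2-|h_k\Pi z|^2\big)^2=\mathbb E\big(|h_kz|^2-|h_kz|^2\big)^2=0.$$
A Hermitian form that vanishes almost surely lies in the kernel of $\mathcal L_{H_1}$ and is therefore zero. So $h_k'$ is again a phase multiple of $h_k\Pi$. ∎

## Appendix C: Proof of Theorem 2

What remains is a calibration problem with unknown phases and a possible conjugation. Its analogue for arbitrary complex gains is solved in [16]. Let $H=AD$, $\nu=M-N$ and $V=\{v:v^{\mathsf T}A=0\}$. The inequality $M\ge2NP/(2P-1)$ is equivalent to $2\nu P\ge M$.

**Sufficiency.** By discarding rows, we may assume $M=M^\star$. Then $2\le\nu\le N/5+1$, so $M\ge4\nu$. For almost every $A$, the space $V$ has dimension $\nu$ and the following two properties.

1. Any $\nu$ coordinates of $v\in V$ can be prescribed freely. In particular, a nonzero $v\in V$ has at most $\nu-1$ zeros.
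2. Two vectors of $V$ with equal magnitudes are proportional. This is the theorem of [2] that at least $4\nu-4$ generic magnitudes determine every vector in $\mathbb C^\nu$ up to phase.

Fix such an $A$. Its first 26 rows are independent, so Theorem 1 applies for almost every $D$. After permuting and scaling columns, a competitor satisfies $AD'=\Phi H$ or $AD'=\Phi\bar H$, with $\Phi_{11}=1$. Set $Jv=\Phi v$ in the first case and $Jv=\overline{\Phi v}$ in the second. Then
$$(Jv)^{\mathsf T}AD=0\quad\text{for all }v\in V.\tag{15}$$

Let $X=\{v\in V:Jv\in V\}$ and $\rho=\nu-\dim_{\mathbb C}X$. By property 2, $Jv$ is proportional to $v$ for each $v\in X$. For fixed $\Phi$, (15) confines $D$ to a subspace of real codimension $2\rho P$. A semialgebraic family of such $\Phi$ with dimension below $2\rho P$ therefore affects only a null set of dictionaries. There are three cases.

- *$X=0$.* The family has dimension at most $M-1<2\nu P$.

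- *$X\ne0$ and $J$ is antilinear.* If $v,w\in X$ were independent, considering $v+w$ would give $Jv=cv$ and $Jw=cw$ with the same $c\ne0$. Then $J(v+\mathrm jw)=c(v-\mathrm jw)$ would not be proportional to $v+\mathrm jw$. So $X$ is a line and $\rho=\nu-1\geq1$. The matrix $\Phi$ is determined by this line and by its own entries at the $k$ coordinates where the line vanishes. The family has dimension at most $2(\nu-1-k)+k<2\rho P$.

- *$X\ne0$ and $J$ is linear.* Take a nonzero $v\in X$. Then $\Phi$ equals a constant $c$ on the support of $v$. Suppose $\Phi_{kk}\ne c$. By property 1, some $w\in V$ has $w_k=1$ and vanishes at the other zeros of $v$. Thus $\Phi w-cw$ is a nonzero multiple of $e_k$, and (15) forces $h_k=0$. This is a null event.

For almost every $D$, the only remaining possibility is that $J$ is linear and $\Phi$ is the identity. Then $D'=D$.

**Necessity.** A competitor remains one when rows are removed, so it suffices to treat $M=M^\star-1$. Then either $M=N+1$, or $\nu\ge2$ and $2\nu P\le M-1$.

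For almost every $(A,D)$, the matrix $|H|$ has no zero entry and no proportional columns, and $h_{11}h_{22}/(h_{12}h_{21})$ is not real. Consequently, $\Phi\bar H$ is never a column permutation and scaling of $H$, and $\Phi H$ is one only for scalar $\Phi$.

If $M=N+1$, let $v$ span $V$ and put $\Phi=\operatorname{diag}(\bar v_k/v_k)$. Then $v^{\mathsf T}\Phi\bar H=0$. The conjugate twin $D'=A^\dagger\Phi\bar H$ is an inequivalent competitor.

Now suppose $2\nu P\le M-1$, and let $V$ also denote a basis matrix. On the torus of all $\Phi$ with $\Phi_{11}=1$, consider
$$f_D(\Phi)=V^{\mathsf T}\Phi AD\in\mathbb C^{\nu\times P}.$$
The identity is a zero. Any other zero gives the inequivalent competitor $A^\dagger\Phi AD$.

Suppose that the derivative of $f_D$ at the identity is injective for some $D$, and hence for almost every $D$. Then $2\nu P=M-1$, and the identity is a regular zero. A smooth map from a closed manifold to a Euclidean space of the same dimension has degree zero modulo two [21]. So this zero cannot be the only one.

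Otherwise, the derivative has a kernel for every $D$. On the open set of full measure where its rank is maximal, we can locally choose a smooth real diagonal $T(D)\ne0$ with $T_{11}=0$ and $V^{\mathsf T}T(D)AD=0$. The flow $\dot D=\mathrm jA^\dagger T(D)AD$ satisfies $AD(t)=\Phi(t)AD(0)$, where $\Phi(t)$ is nonscalar for small $t>0$. This again gives a competitor. ∎

## Appendix D: Proof of Theorem 4

Until $\delta$ is fixed in Step 4, the exponents hidden in $\lesssim$ do not depend on it.

*Step 1: Random events.* Gaussian concentration and a union bound give
$$\max_{p,q}|u_p^{\mathsf H}u_q-d_p^{\mathsf H}d_q|=O\big(\sqrt{\log N/r}\big)$$
and $\|G\|\lesssim1$, with probability $1-o(1)$. A standard complex Gaussian $N\times N$ matrix has least singular value below $t/\sqrt N$ with probability at most $t^2$ [22]. Applying this to the first $N$ rows of $G$ gives $\sigma_N(G),\sigma_r(G_r)\ge N^{-2}$ with probability $1-o(1)$. Hence $U$ satisfies (S2).

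Each entry of $H_0=BU$ is complex Gaussian with variance at least $1/(4r)$. With probability $1-o(1)$, all entries therefore have magnitude $\gtrsim1$. Moreover, $\|H_\star-H_0\|\lesssim\delta$.

The moment estimates have total mean squared error $\lesssim(1+\sigma)^{4n+4}/I$. By Markov's inequality, with probability $1-o(1)$ their error $\eta$ satisfies
$$\eta\lesssim(1+\sigma)^{2n+2}I^{-1/2}.\tag{16}$$
We will choose $C_2$ so large that $\eta\le\delta/2$. Since $n$ is bounded, the maps $\Psi$, $\mathcal L$ and the moment-to-cumulant map have first and second derivatives $\lesssim1$ on polynomially bounded sets.

*Step 2: Initialization.* The estimate of $\mathcal K/\kappa_m$ has error $\lesssim\delta$. The normalized inner products of the vectors $v_p$ in Section IV-C are at most $\mu^{m-2}\le P^{-10}$, so $\sigma_P(S_0)\gtrsim1$.

Each difference $\tau_p-\tau_q$ is Gaussian with variance at least one. All these gaps exceed $P^{-3}$ with probability $1-O(1/P)$. Standard perturbation bounds for symmetric eigenproblems now show that
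$$\min_\Pi\|\widehat U-U\Pi\|\lesssim\delta,$$
provided $\delta$ is a sufficiently small inverse power of $N$. Let $e_t$ be the distance from $H^{(t)}$ to the orbit of $H_\star$. Then $e_0\lesssim\delta$.

*Step 3: Uniform conditioning.* We claim that there is a constant $C_0$ such that every $H$ within $N^{-C_0}$ of the orbit of $H_0$ satisfies
$$\|Q\|\lesssim\|\mathcal L_H(Q)\|,\qquad\|\Delta\|\lesssim\|\Psi'(H)\Delta\|\quad\text{for }\Delta\perp\mathcal G(H).\tag{17}$$
By symmetry, we may assume that $H$ is close to $H_0$ itself. The first bound follows from Lemma 3(a) by perturbation.

For the second, let $\mathrm j(TH_0+H_0S)$ be the projection of $\Delta$ onto $\mathcal G(H_0)$, normalized by $T_{11}=0$. The lower bound on the entries of $H_0$ gives $\|T\|+\|S\|\lesssim\|\Delta\|$. Orthogonality and Lemma 3(b) then give
$$\|\Delta\|\le\|\Delta-\mathrm j(TH+HS)\|\lesssim\|\Psi'(H)\Delta\|+\|H-H_0\|\,\|\Delta\|.$$
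For large $C_0$, the last term is absorbed into the left side.

*Step 4: Refinement.* Let $H^\circ$ be a point of the orbit of $H_\star$ closest to $H^{(t)}$. The group acts isometrically, so $H^\circ-H^{(t)}\perp\mathcal G(H^{(t)})$. Since $\Psi(H^\circ)=\Psi(H_\star)$, this difference is feasible in (5) with residual $\lesssim e_t^2+\eta$. Hence, whenever (17) applies,
$$e_{t+1}\le\Gamma(e_t^2+\eta).$$
Here $\Gamma$ is a fixed power of $N$, chosen also to satisfy $e_0\le\Gamma\delta$ and $\|H_\star-H_0\|\le\Gamma\delta$.

Now fix $\delta=N^{-C_1}$ small enough for Step 2 and such that $\Gamma^2\delta\le\frac12$ and $2\Gamma\delta\le N^{-C_0}$. By induction, $e_t\le\Gamma\delta$, the bounds (17) apply, and
$$e_{t+1}\le e_t/2+\Gamma\eta.$$
For any prescribed constant $C$, a large enough $C_2$ in (16) and $O(\log(N/\varepsilon))$ iterations make both $\eta$ and $e_t$ at most $\eta_1:=\varepsilon N^{-C}$. From now on, $1/\delta\lesssim1$.

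*Step 5: Remaining rows.* Suppose $\|\widehat H_\star-\Phi H_\star\Pi\|\le\eta_1$. We have
$$\mathcal L_{H_\star}(h^{\mathsf H}h)=\mathcal L_{\Phi H_\star\Pi}\big((h\Pi)^{\mathsf H}h\Pi\big).$$
By (17), the regression recovers $(h_k\Pi)^{\mathsf H}h_k\Pi$ with error $\lesssim\eta_1$. All $\|h_k\|\gtrsim1$ with probability $1-o(1)$. So $\|\widehat H-\Phi AD\Pi\|\lesssim\eta_1$ for a suitable extension of $\Phi$ to all rows.

*Step 6: Phases.* In both variants, $A=EG$ for a deterministic triangular matrix $E$ with $\|E\|,\|E^{-1}\|\lesssim1$. Hence $\sigma_N(A),\sigma_N(AD)\gtrsim1$.

The left null vector of $G$ has a uniformly random direction, and $v$ is proportional to its image under $E^{-\mathsf T}$. Each coordinate of that image is a linear functional of norm at least $1/\|E\|$. A union bound gives $\min_k|v_k|\gtrsim1$ with probability $1-o(1)$.

The left null space of $\Phi AD\Pi$ is spanned by $\Phi^{-1}v$, and its singular value gap is $\gtrsim1$. Thus $\widehat v$ estimates $\Phi^{-1}v$ with error $\lesssim\eta_1$, up to one common phase. Absorbing this phase into $\Pi$ gives $\|\widehat D-D\Pi\|\lesssim\eta_1$. This is at most $\varepsilon$ for large $C$.

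Finally, all tensors have bounded order, and every entry of $\Psi$, $\Psi'$ and $\mathcal L$ is a sum of $P^{O(n)}$ explicit terms. The number of operations is therefore polynomial. ∎

## Appendix E: Proof of Corollary 5

Relabel so that $\Pi$ is the identity, and put $x=GDz$. With probability $1-o(1)$, we have $|x_1|\gtrsim\|z\|$. Choose the global phase of $z$ so that $x_1>0$. For $k>R$, the intensities $y=|ADz|^2$ satisfy
$$\frac{y_k-y_1}{2\delta\sqrt{y_1}}=\Re x_k+\frac{\delta|x_k|^2}{2\sqrt{y_1}}.\tag{18}$$

The map $z\mapsto(\Re x_k)_{k>R}$ is a real Gaussian matrix with at least $N/2$ rows, applied to the real form of $D$. By [23], a normalized Gaussian matrix with at least $CL\log(\mathrm eP/L)$ rows raises the restricted isometry constant of order $8L$ from $0.05$ to at most $0.08$, with probability $1-o(1)$.

We may assume that $\varepsilon$ is below a suitable inverse power of $N$, since otherwise the claim is trivial. The constant then stays below $0.1$ when $D$ is replaced by $\widehat D$. Under this condition, CoSaMP [24] recovers every real $2L$-sparse vector in polynomial time, with error at most a constant times the measurement error plus any prescribed precision.

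Start from $z^{(0)}=0$. At iteration $t$, evaluate the last term of (18) at $G\widehat Dz^{(t)}$, subtract it from the left side, and apply CoSaMP to obtain $z^{(t+1)}$. As long as $\|z^{(t)}-z\|\le\|z\|$,
$$\|z^{(t+1)}-z\|\lesssim\delta\|z^{(t)}-z\|+\varepsilon\|z\|,$$
with an exponent independent of $\delta$. Taking $C_1$ large enough makes the first coefficient at most $\frac12$. The claim follows after $O(\log(1/\varepsilon))$ iterations. ∎

## References

[1] Y. Shechtman, Y. C. Eldar, O. Cohen, H. N. Chapman, J. Miao, and M. Segev, "Phase retrieval with application to optical imaging," *IEEE Signal Process. Mag.*, 2015.

[2] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, 2015.

[3] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, 2006.

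[4] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003, 2026.

[5] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, 2014.

[6] A. M. Tillmann, Y. C. Eldar, and J. Mairal, "DOLPHIn—Dictionary learning for phase retrieval," *IEEE Trans. Signal Process.*, 2016.

[7] T. Qiu and D. P. Palomar, "Undersampled sparse phase retrieval via majorization–minimization," *IEEE Trans. Signal Process.*, 2017.

[8] T. Liu, A. M. Tillmann, Y. Yang, Y. C. Eldar, and M. Pesavento, "Extended successive convex approximation for phase retrieval with dictionary learning," *IEEE Trans. Signal Process.*, doi:10.1109/TSP.2022.3233253; arXiv:2109.05646.

[9] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, 1994.

[10] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness, and separability," *IEEE Trans. Inf. Theory*, 2006.

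[11] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014.

[12] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, "Smoothed analysis of tensor decompositions," in *Proc. STOC*, 2014.

[13] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016.

[14] S. Nayer and N. Vaswani, "Sample-efficient low rank phase retrieval," *IEEE Trans. Inf. Theory*, 2021.

[15] S. Chen, J. Li, Y. Li, and A. R. Zhang, "Learning polynomial transformations," arXiv:2204.04209, 2022.

[16] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for blind gain and phase calibration," *IEEE Trans. Signal Process.*, 2016.

[17] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, "Phase retrieval with polarization," *SIAM J. Imaging Sci.*, 2014.

[18] S. J. Gortler, L. Theran, and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, 2019.

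[19] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, 1993.

[20] H. Schneider, "Positive operators and an inertia theorem," *Numer. Math.*, 1965.

[21] J. Milnor, *Topology from the Differentiable Viewpoint*. Univ. Press of Virginia, 1965, §4.

[22] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, 1988.

[23] H. Rauhut, K. Schnass, and P. Vandergheynst, "Compressed sensing and redundant dictionaries," *IEEE Trans. Inf. Theory*, 2008.

[24] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009.
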